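\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[english]{babel}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf Iterated Square Root Errors of Distributed Continuous-time Approximate Projection Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we study the steady-state error of the approximate projection protocol of Lou, Hong and Wang when the approximate angles are at most $\theta\leq\pi/4$. For a constant stepsize $\alpha\leq1$, their error bound has order $\sqrt{\alpha+\theta}$, with constants that depend on the convex sets. We ask what holds uniformly over the sets, measuring the error by the largest distance from an agent to a set, relative to the diameter of the problem. Consider intersecting compact convex sets in $\mathbb{R}^m$, $m\geq4$, and a fixed connected undirected graph with at least three nodes. We show that, up to factors depending only on $m$ and the graph, the worst-case error lies between the $(m-3)$-th and the $6000m$-th iterates at $\theta$ of the map $s\mapsto s/\sqrt{\max\{\alpha,s\}}$. For $\alpha\leq\theta$ its order is therefore $\theta^{2^{-\Theta(m)}}$. Moreover, dimension $O(\log\log(1/\theta))$ and a sufficiently small stepsize produce an error that stays bounded away from zero as $\theta\to0$. The lower bounds come from periodic trajectories, with smooth sets sharing an interior point and Lipschitz time-invariant approximate projection maps. The upper bound extends to uniformly jointly strongly connected digraphs, and to nonintersecting sets when the optimal relative residual is added to $\theta$.
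\end{abstract}

\section{Introduction}

In the shortest distance optimization problem (SDOP), each agent of a network knows one convex set, and the agents seek a point minimizing the sum of the squared distances to all the sets. When the sets have a common point, this is the convex intersection problem. It can be solved by combining neighbor averaging with exact projections, in discrete time \cite{nop} or in continuous time \cite{sjh}.

Two models of inexact projection have been proposed for these protocols. In both, the direction used by an agent differs from the true projection direction by an angle of at most $\theta$. In \cite{lsjh}, the approximate projection point does not pass the supporting hyperplane at the true projection. Lou, Hong and Wang \cite{lhw} placed it instead on the visible boundary of the set. Such a point may lie beyond the supporting hyperplane, which enlarges the stepsize of the agent. For smooth sets they bounded this enlargement by a constant depending on the set \cite[Theorem 4.2]{lhw}. For a constant stepsize $\alpha$, constant angles and undirected graphs, they deduced a steady-state error of order $\sqrt{\alpha+\theta}$ when the sets have a common interior point or the objective is strongly convex \cite[Theorem 7.1]{lhw}.

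The constants in that estimate depend on the shapes of the sets, which the designer may not know. Other analyses of inexact methods, such as \cite{dl,vg}, assume a small or bounded relative error, whereas the relative error of a visible boundary point can be arbitrarily large at any positive angle. To our knowledge, no error estimate that is uniform over the sets has been given for the protocol of \cite{lhw}.

The objective of this paper is to find how far the steady-state estimate can be improved in this direction. Let
$$
\varphi_\alpha(s)=\frac{s}{\sqrt{\max\{\alpha,s\}}},\qquad s>0,
$$
and let $\varphi_\alpha^{\circ k}$ be its $k$-th iterate. For stepsizes at most one and $\theta\leq\pi/4$, our contributions are the following.
\begin{itemize}
\item For intersecting compact convex sets in $\mathbb{R}^m$ and uniformly jointly strongly connected digraphs, we bound the relative steady-state error by a multiple of $\varphi_\alpha^{\circ 6000m}(\theta)$. The multiple depends only on $m$ and the network. Neither smoothness nor regularity of the intersection is needed.

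\item For $m\geq4$, every constant stepsize and every fixed connected undirected graph with at least three nodes, we construct an example whose error is at least a multiple of $\varphi_\alpha^{\circ(m-3)}(\theta)$. It satisfies the standing assumptions of \cite{lhw}. Hence the best exponent of $\theta$ that is uniform over sets and stepsizes is $2^{-\Theta(m)}$. It is already at most $1/4$ in $\mathbb{R}^5$.

\item For sufficiently small stepsizes, we obtain the lower bound $c\,\theta^{2^{3-m}}$ with $c$ independent of $m$. Thus no bound that tends to zero with $\theta$ holds uniformly over sets, stepsizes and dimensions, even for three agents on the complete graph.
\end{itemize}

Several ingredients have precedents. Changing the effective weights of the agents is known to prevent convergence when there is no common minimizer \cite{lclh}; here the sets do intersect and the graph is fixed. Turning a vector through successive coordinate planes by many short projections is the device behind the examples in \cite{hundal,kp}. Our upper bound limits the number of error levels that a trajectory can climb in a given dimension, in the spirit of the dimension-dependent last-iterate bounds for the subgradient method in \cite{bccp}. It ends with the standard trace estimate for the rank (see \cite{alon}). Iterated square roots also occur, in a static setting, in the error bounds for linear matrix inequalities in \cite{sturm}.

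Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 derives a descent estimate. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes. One geometric lemma is proved in the Appendix.

\emph{Notations:} $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\angle(\cdot,\cdot)$ are the Euclidean norm, inner product and angle; $\mathbf{B}(z,R)$ is a closed ball; $a_+=\max\{a,0\}$; $P_K(v)$ is the nearest point to $v$ in a closed convex set $K$, and $|v|_K=|v-P_K(v)|$. An $n\times n$ matrix acts blockwise on a stacked vector $x=(x_1,\dots,x_n)$.

\section{Preliminaries}

\subsection{Graph Theory}

Let $\mathcal{G}_{\sigma(t)}$ be a piecewise constant digraph on $n\geq2$ nodes whose switching moments are at least $\tau>0$ apart. Node $i$ receives information from the nodes in $\mathcal{N}_i(t)$, and the Laplacian is given by $(\mathcal{L}x)_i=\sum_{j\in\mathcal{N}_i(t)}(x_i-x_j)$. The graph is uniformly jointly strongly connected (UJSC) if, for some $T>0$, its union over each interval $[t,t+T)$ is strongly connected. Put $T_0=T+2\tau$. Then, in each interval of length $T_0$, the arcs present for a time at least $\tau$ form a strongly connected graph.

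For a fixed connected undirected graph, $\lambda$ denotes the minimum of $1$ and the least positive eigenvalue of $\mathcal{L}$. Thus $x^T\mathcal{L}x\geq\lambda\sum_i|x_i-\frac1n\sum_jx_j|^2$.

\subsection{Convex Analysis}

\begin{lem}\label{cvx}
Let $K$ be a nonempty closed convex set. For $v\notin K$, put $\nu(v)=(v-P_K(v))/|v|_K$. Then

(i) $\langle\nu(v),v-z\rangle\geq|v|_K-|z|_K$ for every $z$;

(ii) $\cos\angle(y-v,P_K(v)-v)\geq|v|_K/|y-v|$ for every $y\in K$;

(iii) if $b$ is continuous and nondecreasing with $b(0)=0$, then the field $F(v)=-b(|v|_K)\nu(v)$, extended by zero on $K$, satisfies $\langle v-v',F(v)-F(v')\rangle\leq0$ for all $v,v'$.
\end{lem}

\emph{Proof.} The convex function $|\cdot|_K$ has gradient $\nu$ outside $K$. This gives (i), and (ii) is the case $z=y$. The field in (iii) is the negative gradient of the convex function $v\mapsto\int_0^{|v|_K}b(s)ds$. \hfill$\square$

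\subsection{Consensus}

We use absolute probability vectors and the associated quadratic function; see \cite{nl} for the discrete-time version.

\begin{lem}\label{pi}
For a UJSC graph there is a Lipschitz family of probability vectors $\pi(t)$ such that $\dot\pi=\mathcal{L}^T\pi$ and $\pi_i(t)\geq p$, where $p>0$ depends only on $n,T,\tau$.
\end{lem}

\emph{Proof.} The transition matrix $\Phi(t',t)$ of $\dot x=-\mathcal{L}x$ is stochastic. Entrywise, $\Phi(t+T_0,t)\geq e^{-nT_0}(I+\int_t^{t+T_0}\mathcal{A}(s)ds)$, where $\mathcal{A}$ is the adjacency matrix. Hence all entries of $\Phi(t+(n-1)T_0,t)$ are at least some $p(n,T,\tau)>0$. By the Arzel\`a--Ascoli theorem, the functions $t\mapsto\Phi(l,t)^T\mathbf{1}/n$ have a locally uniform limit $\pi$ along some sequence $l\to\infty$. It satisfies $\pi(t)=\Phi(t',t)^T\pi(t')$ for $t'\geq t$, which gives both assertions. \hfill$\square$

\section{Approximate Projection and Problem Formulation}

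Agent $i$ has a nonempty compact convex set $X_i\subseteq\mathbb{R}^m$. Let $X_c$ be the convex hull of their union, with diameter $\xi>0$. Define the residual and its optimal value by
$$
r(z)=\max_{1\leq j\leq n}|z|_{X_j},\qquad r_*=\min_z r(z).
$$
The objective $\sum_j|z|^2_{X_j}$ of SDOP lies between $r(z)^2$ and $nr(z)^2$. The value $r_*$ is attained in $X_c$, and it is zero exactly when the sets intersect.

\begin{defn}[\cite{lhw}]
For $v\notin K$, the set $\mathbf{P}^a_K(v,\theta)$ consists of the boundary points $y$ of $K$ such that the segment $[v,y]$ meets $K$ only at $y$ and $\angle(y-v,P_K(v)-v)\leq\theta$. For $v\in K$, it is $\{v\}$.
\end{defn}

The protocol of \cite{lhw} is
\begin{equation}\label{sys}
\dot x_i=\sum_{j\in\mathcal{N}_i(t)}(x_j-x_i)+\alpha_t(y_i-x_i),\qquad y_i(t)\in\mathbf{P}^a_{X_i}(x_i(t),\theta).
\end{equation}
A trajectory is a locally absolutely continuous solution with measurable $y_i$. Differential relations are understood almost everywhere. In \cite{lhw}, $y_i=P^a_{X_i}(x_i)$ for a continuous time-invariant map $P^a_{X_i}$. Our upper bound does not need this restriction, and our examples obey it. We make three assumptions.

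\vskip2mm
\noindent{\bf A1} (Connectivity) The graph is UJSC, with window $T$ and dwell time $\tau$.

\noindent{\bf A2} (Stepsize) $\alpha_t$ is measurable, $\int_0^\infty\alpha_tdt=\infty$, and $\alpha\leq\alpha_t\leq1$ for a number $\alpha\geq0$.

\noindent{\bf A3} (Approximate Angle) $0<\theta\leq\pi/4$.
\vskip2mm

The choice $\alpha=0$ covers diminishing stepsizes, with $\varphi_0(s)=\sqrt s$.

\begin{defn}
For a given graph and the constant stepsize $\alpha_t\equiv\alpha\in(0,1]$, the worst-case steady-state error is
$$
E_m(\alpha,\theta)=\sup\;\frac1\xi\limsup_{t\to\infty}\max_{1\leq i\leq n}r(x_i(t)),
$$
where the supremum is over all intersecting compact convex sets in $\mathbb{R}^m$ and all trajectories of (\ref{sys}).
\end{defn}

The function $\varphi_\alpha$ is increasing and $\varphi_\alpha(s)\leq\sqrt s$. Since $\varphi_\alpha(s)/s$ is nonincreasing,
\begin{equation}\label{hom}
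\varphi_\alpha(cs)\geq c\varphi_\alpha(s)\quad(0<c\leq1),\qquad\varphi_\alpha(Cs)\leq C\varphi_\alpha(s)\quad(C\geq1).
\end{equation}
Moreover, $\varphi_\alpha^{\circ k}(\theta)=\theta^{2^{-k}}$ if $\alpha\leq\theta$, and $\varphi_\alpha^{\circ k}(\theta)=\theta\alpha^{-k/2}$ if $\theta\leq\alpha^{(k+1)/2}$.

\section{Discussions on Boundedness and Descent}

Throughout this section, {\bf A1}--{\bf A3} hold and space is scaled so that $\xi=1$. The constants $C_1,C_2,C_3$ depend only on $n,T,\tau$.

\subsection{Boundedness of States and Disagreement}

Let $U=\max_i|x_i|^2_{X_c}$. Apply Lemma \ref{cvx} (i) at a maximizing index, with $z=x_j$ and with $z=y_i\in X_c$. This gives $\dot U\leq-2\alpha_tU$, so $U\to0$. After discarding an initial time interval, we may assume that all states lie in $S=X_c+\mathbf{B}(0,1/2)$, which has diameter $2$.

Write $d_i=|x_i|_{X_i}$, $F_i=y_i-x_i$ and
$$
Q=\sum_i\sum_{j\in\mathcal{N}_i(t)}|x_i-x_j|^2,\qquad h=\max_{i,j}|x_i-x_j|+\max_id_i.
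$$
Then $h\leq4$, and $r(z)\leq h$ for every convex combination $z$ of the states.

If $d_i>0$, let $\nu_i=(x_i-P_{X_i}(x_i))/d_i$ and $w_i=-\langle F_i,\nu_i\rangle$. Otherwise let $w_i=0$. The ratio $w_i/d_i$ is the stepsize enlargement studied in \cite{lhw}; we use no upper bound on it. Since $y_i\in X_i$ and $|F_i+w_i\nu_i|\leq w_i\tan\theta$, Lemma \ref{cvx} (i) and $2\tan\theta\leq3\theta$ give
\begin{align}
&d_i\leq w_i\leq2,\qquad|F_i|\leq\sqrt2\,w_i,\label{w}\\
&\langle x_i-z,F_i\rangle\leq w_i\big(r(z)+3\theta-d_i\big),\qquad z\in S,\label{inner}\\
&\dot d_i\leq\sqrt{nQ}-\alpha_tw_i.\label{ddot}
\end{align}
For (\ref{ddot}), note that $\dot d_i=0$ at almost every time at which $d_i=0$.

\begin{lem}\label{obs}
For every $t$,
$$
h(t)^2\leq C_1\Big(\sum_id_i(t)^2+\frac1{T_0}\int_t^{t+T_0}Q(s)ds\Big).
$$
\end{lem}

\emph{Proof.} Let $I=(\int_t^{t+T_0}Q)^{1/2}$. By (\ref{ddot}), $\int_t^{t+T_0}\alpha_sw_ids\leq d_i(t)+\sqrt{nT_0}\,I$. Together with (\ref{sys}) and (\ref{w}), this bounds the length of the path of $x_i$ on $[t,t+T_0]$ by $\sqrt2\,d_i(t)+3\sqrt{nT_0}\,I$. If an arc between $i$ and $j$ is present for a time at least $\tau$ in this interval, then $|x_i-x_j|\leq I/\sqrt\tau$ at some moment of it. Hence $|x_i(t)-x_j(t)|$ is at most a constant times $I+\max_ld_l(t)$. These arcs connect all the nodes, so the same holds for every pair. \hfill$\square$

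\subsection{Descent toward Points with Small Residuals}

With $\pi$ from Lemma \ref{pi}, define
$$
\bar x=\sum_i\pi_ix_i,\qquad v=\sum_i\pi_i|x_i-\bar x|^2\leq h^2,\qquad V_z=\sum_i\pi_i|x_i-z|^2=|\bar x-z|^2+v.
$$
From $\dot\pi=\mathcal{L}^T\pi$ and $2\langle x_i-z,x_j-x_i\rangle=|x_j-z|^2-|x_i-z|^2-|x_i-x_j|^2$, we get
\begin{equation}\label{V}
\dot V_z\leq-pQ+2\alpha_t\sum_i\pi_i\langle x_i-z,F_i\rangle.
\end{equation}

\begin{lem}\label{desc}
There is $C_2\geq1$ with the following property. If $z\in S$, $\delta\geq r(z)+3\theta$ and $h\geq C_2\varphi_\alpha(\delta)$ on $[t',t'']$, then
$$
V_z(t'')\leq V_z(t')+\varphi_\alpha(\delta)^2\Big(C_2-\int_{t'}^{\max\{t',t''-T_0\}}\alpha_tdt\Big).
$$
\end{lem}

\emph{Proof.} Write $\varphi=\varphi_\alpha(\delta)$ and $C_3=8n^3/p$. We first find a function $W$ such that
\begin{equation}\label{W}
V_z\leq W\leq V_z+4n\varphi^2,\qquad\dot W\leq-\frac p2\Big(Q+\alpha_t\sum_id_i^2\Big)+C_3\alpha_t\varphi^2.
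\end{equation}
If $\delta\geq\alpha$, then $\varphi^2=\delta$. Since $w_i(\delta-d_i)\leq2\delta-d_i^2$, the function $W=V_z$ works by (\ref{inner}) and (\ref{V}).

If $\delta<\alpha$, then $\delta^2=\alpha\varphi^2\leq\alpha_t\varphi^2$. Take
$$
W=V_z+2\sum_i\int_0^{d_i}(2\delta-s)_+ds,
$$
so that $0\leq W-V_z\leq4n\delta^2$. By (\ref{inner})--(\ref{V}) and $\pi_i\leq1$,
$$
\dot W\leq-pQ+4n\delta\sqrt{nQ}+2\alpha_t\sum_i\pi_iw_i\big[\delta-d_i-(2\delta-d_i)_+\big].
$$
The bracket equals $-\max\{\delta,d_i-\delta\}\leq-d_i/2$. Also $4n\delta\sqrt{nQ}\leq pQ/2+C_3\delta^2$. This proves (\ref{W}).

Put $\hat t=\max\{t',t''-T_0\}$. By Fubini's theorem, $\alpha_t\leq1$ and Lemma \ref{obs},
\begin{equation}\label{int}
\int_{t'}^{t''}\Big(Q+\alpha_t\sum_id_i^2\Big)dt\geq\frac1{C_1}\int_{t'}^{\hat t}\alpha_th^2dt.
\end{equation}
Integrating (\ref{W}) now proves the lemma, provided that $C_2\geq4n+C_3T_0$ and $pC_2^2\geq2C_1(C_3+1)$. \hfill$\square$

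The next two remarks show why uniformity over the sets and the use of boundary points are the issues.

\begin{rem}
For fixed sets with a common interior point, the error is zero once $\theta$ is small. Suppose every $X_i$ contains $\mathbf{B}(z_0,2R)$ and $2\tan\theta\leq R$. For $z\in\mathbf{B}(z_0,R)$ and $d_i>0$ we have $z+R\nu_i\in X_i$, which improves (\ref{inner}) to $\langle x_i-z,F_i\rangle\leq-d_i^2$. By (\ref{V}), $V_z$ converges for all such $z$, so $\bar x$ and $v$ converge. By (\ref{V}) and (\ref{int}), $\liminf h=0$. Thus all agents converge to one point of the intersection.
\end{rem}

\begin{rem}
On a fixed connected undirected graph with $\alpha_t\equiv\alpha>0$, put
\begin{equation}\label{energy}
\mathcal{E}(x)=\frac12x^T\mathcal{L}x+\frac\alpha2\sum_id_i^2.
\end{equation}
Suppose that $y_i$ were taken on the supporting hyperplane at $P_{X_i}(x_i)$, so that $w_i=d_i$. Then $\dot{\mathcal{E}}\leq-|\nabla\mathcal{E}|(|\nabla\mathcal{E}|-\sqrt{2\alpha\mathcal{E}}\tan\theta)$. If $z$ is a common point of the sets and $|x-(z,\dots,z)|\leq R$ along the trajectory, Lemma \ref{cvx} (i) gives $|\nabla\mathcal{E}|\geq2\mathcal{E}/R$. Hence $\limsup\sqrt{2\mathcal{E}/\alpha}\leq R\tan\theta$, and the error is $O(R\theta)$ uniformly in $m$ and $\alpha$.
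\end{rem}

\section{Upper Bound}

The following result covers both the nonempty and the empty intersection cases.

\begin{them}\label{upper}
Suppose {\bf A1}--{\bf A3} hold. Put $a_0=\theta+r_*/\xi$ and $N=6000m$. There is a constant $A$, depending only on $n,T,\tau$, such that every trajectory of (\ref{sys}) satisfies
\begin{align*}
\liminf_{t\to\infty}\max_ir(x_i(t))&\leq\xi A\varphi_\alpha(a_0),\\
\limsup_{t\to\infty}\max_ir(x_i(t))&\leq\xi\min\big\{A^N\varphi_\alpha^{\circ N}(a_0),\;A^2a_0^{2^{-N}}\big\}.
\end{align*}
The same bounds hold for $\max_{i,j}|x_i(t)-x_j(t)|$.
\end{them}

\begin{rem}
For intersecting sets, the agents therefore return infinitely often to a relative error $O(\sqrt\theta)$, in every dimension. The further square roots account for the excursions between these returns.
\end{rem}

By Lemma \ref{desc}, a trajectory at a high error level cannot move appreciably away from any point of much lower level. The next lemma bounds the length of a chain with this property.

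\begin{lem}\label{chain}
Let $z_0,\dots,z_N\in\mathbb{R}^d$, with $z_k\neq z_N$ for $k<N$. Suppose that $e_1,\dots,e_{N-1}\geq0$ satisfy
$$
|z_{k+1}-z_j|^2\leq|z_k-z_j|^2+e_k\quad(0\leq j<k<N),\qquad e:=\sum_ke_k\leq\frac15\min_{k<N}|z_k-z_N|^2.
$$
Then $N\leq2775d$.
\end{lem}

\emph{Proof.} Translate so that $z_N=0$. For $k<N$, put $u_k=z_k-z_{k+1}$ and $D_k=\mbox{diam}\{z_k,\dots,z_N\}$. The numbers $D_k$ are positive and nonincreasing. Summing the hypothesis gives $|z_l-z_j|^2\leq|u_j|^2+e$ for $l>j$. The case $l=N$ yields $4e\leq|u_j|^2$, and so
\begin{equation}\label{uD}
D_j^2/5\leq|u_j|^2\leq D_j^2.
\end{equation}
For $j<k<N$, let $b_{jk}=|z_k-z_j|^2-|z_{k+1}-z_j|^2+e_k\geq0$. By telescoping,
\begin{equation}\label{tail}
0\leq\sum_{l=k}^{N-1}b_{jl}\leq\frac32D_k^2-2\langle z_j,z_k\rangle.
\end{equation}
In particular, $\langle z_j,z_k\rangle\leq D_k^2$. We claim that
\begin{equation}\label{sq}
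\sum_{k=j+1}^{N-1}\frac{b_{jk}^2}{D_k^2}\leq108D_j^2.
\end{equation}

Fix $j\leq N-2$. Divide $\{j+1,\dots,N-1\}$ into consecutive groups starting at $k_0=j+1,k_1,\dots$, where $k_{s+1}$ is the first index $k$ with $D_k\leq D_{k_s}/2$. The vectors $v_s=z_{k_s}/D_{k_s}$ satisfy $\langle v_s,v_{s'}\rangle\leq2^{-|s-s'|}$. Let $c_s=(-\langle z_j,v_s\rangle)_+$. Since these numbers are nonnegative,
$$
\sum_sc_s^2=-\Big\langle z_j,\sum_sc_sv_s\Big\rangle\leq D_j\Big(\sum_{s,s'}2^{-|s-s'|}c_sc_{s'}\Big)^{1/2}\leq D_j\Big(3\sum_sc_s^2\Big)^{1/2}.
$$
Thus $\sum_sc_s^2\leq3D_j^2$. Also $\sum_sD_{k_s}^2\leq\frac43D_j^2$. By (\ref{tail}), the sum of $b_{jk}/D_k$ over group $s$ is at most $3D_{k_s}+4c_s$. The left side of (\ref{sq}) is therefore at most
$$
\sum_s(3D_{k_s}+4c_s)^2\leq(2\sqrt3+4\sqrt3)^2D_j^2=108D_j^2,
$$
as claimed.

Let $G$ be the Gram matrix of the $N$ vectors $u_k/D_k$. Its entries have absolute value at most one, and $\mbox{tr}\,G\geq N/5$ by (\ref{uD}). For $k\geq j+2$ we have $2\langle u_j,u_k\rangle=b_{j+1,k}-b_{jk}$, so $4\langle u_j,u_k\rangle^2\leq b_{j+1,k}^2+b_{jk}^2$. Then (\ref{sq}) gives $\sum_{k\geq j+2}G_{jk}^2\leq54$, whence $\sum_{j,k}G_{jk}^2\leq111N$. Since $G$ has at most $d$ nonzero eigenvalues,
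$$
N^2/25\leq(\mbox{tr}\,G)^2\leq d\sum_{j,k}G_{jk}^2\leq111Nd,
$$
which proves the lemma. \hfill$\square$

\vskip2mm
\emph{Proof of Theorem \ref{upper}.} Take $\xi=1$ and use the notation of Section 4. It suffices to bound $h$. Let $A=\max\{4C_2,50/\sqrt p\}$ and $a_{k+1}=A\varphi_\alpha(a_k)$. As $a_0\leq2$, this sequence is nondecreasing and bounded by $A^2$. By (\ref{hom}) and $\varphi_\alpha(s)\leq\sqrt s$,
$$
a_N\leq\min\big\{A^N\varphi_\alpha^{\circ N}(a_0),\;A^2a_0^{2^{-N}}\big\},\qquad C_2\varphi_\alpha(4a_{k-1})\leq a_k.
$$

Let $z_0\in X_c$ minimize $r$. If $h\geq a_1$ from some time on, Lemma \ref{desc} with $\delta=4a_0$ would give $V_{z_0}\to-\infty$. Hence $h<a_1$ at arbitrarily large times, which proves the first bound.

Suppose that $\limsup h>a_N$. Then $a_N<4$, so $a_{k+1}\geq Aa_k/2$ for $k<N$. Choose $t_0<t_N$ with $h(t_0)<a_1$ and $h(t_N)=a_N$. For $1\leq k<N$, let $t_k$ be the last time before $t_N$ at which $h=a_k$, and put $z_k=\bar x(t_k)$. Then $t_1<\dots<t_N$, $r(z_k)\leq a_k$, and $h\geq a_k$ on $[t_k,t_N]$. For $j<k<N$, Lemma \ref{desc} with $z=z_j$ and $\delta=4a_{k-1}$ gives
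\begin{equation}\label{step}
V_{z_j}(t_{k+1})\leq V_{z_j}(t_k)+a_k^2\leq|z_k-z_j|^2+2a_k^2.
\end{equation}

Regard $z_0,\dots,z_{N-1}$ as points of $\mathbb{R}^m\times\{0\}$, and put $z_N=(\bar x(t_N),\sqrt{v(t_N)})$. The left side of (\ref{step}) is then at least $|z_{k+1}-z_j|^2$. For $k<N$ we have $a_N=h(t_N)\leq3\max_i|x_i(t_N)-z_k|+a_k$, and hence
$$
|z_N-z_k|^2=V_{z_k}(t_N)\geq\frac{p\,a_N^2}{36}\geq\frac{pA^2}{144}a_{N-1}^2\geq15a_{N-1}^2.
$$
On the other hand, $\sum_{k=1}^{N-1}2a_k^2\leq3a_{N-1}^2$. Lemma \ref{chain} applies with $e_k=2a_k^2$ and gives $6000m\leq2775(m+1)$, a contradiction. \hfill$\square$

\section{Lower Bound}

In this section we show that a number of iterations proportional to the dimension is necessary.

\begin{them}\label{lower}
Fix a connected undirected graph with $n\geq3$ nodes. Let $m\geq4$ and $0<\theta\leq\pi/4$.

(i) There are $c_m,C_m>0$, depending only on $m$ and the graph, such that for every $\alpha\in(0,1]$,
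$$
c_m\,\varphi_\alpha^{\circ(m-3)}(\theta)\leq E_m(\alpha,\theta)\leq C_m\,\varphi_\alpha^{\circ6000m}(\theta).
$$

(ii) There are $c,C>0$, depending only on the graph, such that
$$
c\,\theta^{2^{3-m}}\leq E_m(\alpha,\theta)\leq C\,\theta^{2^{-6000m}}
$$
for every $\alpha>0$ that is sufficiently small in terms of $\theta$, $m$ and the graph.

Both lower bounds are realized by periodic trajectories. In these examples the sets have $C^\infty$ boundaries and a common interior point, and $y_i=P^a_{X_i}(x_i)$ for Lipschitz maps with $P^a_{X_i}(v)\in\mathbf{P}^a_{X_i}(v,\theta)$ for all $v\in\mathbb{R}^m$.
\end{them}

\begin{rem}
By (ii), $\sup_\alpha E_m(\alpha,\theta)\geq c/2$ once $m\geq\max\{4,3+\log_2\log_2(1/\theta)\}$. By Theorem \ref{upper}, this supremum tends to zero with $\theta$ if $m\leq\frac1{12000}\log_2\log_2(1/\theta)$. So uniform accuracy is lost at a dimension of order $\log\log(1/\theta)$.
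\end{rem}

\begin{rem}
The examples satisfy the connectivity, smoothness and angle assumptions A1--A3 of \cite{lhw}. Their angles are bounded by $\theta$ rather than constant, and their sets depend on $\theta$ and $\alpha$. They do not contradict \cite[Theorem 7.1]{lhw}, whose constants depend on the sets.
\end{rem}

The upper bounds follow from Theorem \ref{upper}. For the lower bounds, the graph and the stepsize $\alpha\in(0,1]$ are fixed from now on.

\subsection{Reduction to Heterogeneous Stepsizes}

Consider closed convex sets $Y_i\subseteq\mathbb{R}^d$, which need not intersect, and the system with exact directions and enlarged stepsizes
\begin{equation}\label{aux}
\dot x_i=-(\mathcal{L}x)_i+\alpha(y_i-x_i),\qquad y_i=x_i+\gamma_i(t)\big(P_{Y_i}(x_i)-x_i\big)\in Y_i,\qquad\gamma_i(t)\geq1.
\end{equation}
With two more coordinates, its periodic solutions become trajectories of (\ref{sys}). One coordinate tilts the sets until they meet. The other holds each agent slightly off a thin copy of its set, so that $y_i$ is visible.

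\begin{lem}\label{lift}
Suppose every $Y_i$ meets $\mathbf{B}(0,\theta/4)$. Let $x_i,y_i$ be Lipschitz functions with a common period that satisfy (\ref{aux}) and $|x_i|,|y_i|\leq R$, where $R\geq1$. Suppose that, for some $d_0>0$, $\gamma_i(t)=1$ whenever $|x_i(t)|_{Y_i}\leq d_0$. Then
$$
E_{d+2}(\alpha,\theta)\geq\frac1{4R+16}\max_{i,j,t}|x_i(t)|_{Y_j},
$$
and this bound is realized by an example of the kind described in Theorem \ref{lower}.
\end{lem}

The proof is given in the Appendix.

\subsection{Construction of a Periodic Trajectory}

Let $N\geq1$ and $\Lambda=320/\sqrt\lambda$. For $0\leq k<N$, put
$$
J_k=(N-k+1)^2,\qquad q_k=\frac1{100J_k^2},\qquad\varepsilon_k=\sqrt\lambda\,q_k^{J_k+1}.
$$
Note that $\sum_k1/J_k<0.645$ for every $N$.

\begin{lem}\label{orbit}
Suppose that positive numbers $\rho_0,\dots,\rho_N$ satisfy $\rho_0\leq\theta/4$ and
\begin{equation}\label{rho}
\rho_{k+1}=\varepsilon_k\varphi_\alpha(\rho_k),\qquad\max\{\alpha,\rho_k\}\leq\varepsilon_k^4/\Lambda^2\qquad(0\leq k<N).
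\end{equation}
Then the hypotheses of Lemma \ref{lift} can be met with $d=N+1$, $R=8\sqrt n$ and $\max_{i,j,t}|x_i(t)|_{Y_j}\geq\rho_N/25$.
\end{lem}

In the construction, agents $1$ and $2$ take turns. One of them is within $\rho_k$ of its set but aims at a distant point of it. This drives the network to a place where the other agent is at distance of order $\rho_{k+1}$ from its own set. Agent $3$ balances their inputs in the last coordinate.

\vskip2mm
\emph{Proof.} By (\ref{rho}), $\rho_{k+1}\geq\Lambda\rho_k/\varepsilon_k$. Since $\varepsilon_{k-1}\leq q_k^{J_k}$, it follows that
\begin{equation}\label{order}
\Lambda\rho_0\leq\rho_1\leq\dots\leq\rho_N\leq1,\qquad\Lambda\rho_0\leq\rho_kq_k^{J_k}\quad(1\leq k<N).
\end{equation}
Write points as $(z,\zeta)\in\mathbb{R}^N\times\mathbb{R}$, and let $\mathbf{e}_1,\dots,\mathbf{e}_N$ be the standard basis of $\mathbb{R}^N$.

\vskip2mm
Step (i). \emph{A polygonal path and the sets.} The path lies in $\mathbb{R}^N$ and consists of blocks $0,\dots,N-1$. Block $0$ is the single edge from $0$ to $\mathbf{e}_1$. To it we attach the function $\rho_0(1-\langle\mathbf{e}_1,z\rangle)$.

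For $k\geq1$, block $k$ starts on the ray through $\mathbf{e}_k$ and has $J_k$ edges. With $\omega_k=\pi/(2J_k)$, its $j$-th edge joins the current point to its orthogonal projection on the ray through $\cos(j\omega_k)\mathbf{e}_k+\sin(j\omega_k)\mathbf{e}_{k+1}$. To this edge we attach the function
$$
\rho_kq_k^{j-1}\big\langle\sin(j\omega_k)\mathbf{e}_k-\cos(j\omega_k)\mathbf{e}_{k+1},\,z\big\rangle.
$$
Thus every edge of block $k$ carries an affine function $\ell$ with gradient $sa$, where $-a$ is the unit direction of the edge and $\rho_kq_k^{J_k-1}\leq s\leq\rho_k$. On the edge, $\ell/s$ is the remaining distance to its endpoint.

The path lies in the unit ball and has nonnegative coordinates. All its vertices after the first have norm at least
$$
\prod_{k\geq1}(\cos\omega_k)^{J_k}\geq1-\sum_k\frac{\pi^2}{8J_k}>\frac15.
$$
In particular, it ends at $R_*\mathbf{e}_N$ with $R_*>1/5$, and the edges of block $k$ have lengths in $(2q_k,1]$.

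We regard $\rho_N\langle\mathbf{e}_N,z\rangle$ as the only function of block $N$. Let $g_1$ be the maximum of $\Lambda\rho_0|z|$ and all functions of odd blocks. Let $g_2$ be the maximum of all functions of even blocks. Define
$$
Y_1=\{\zeta\geq g_1(z)\},\quad Y_2=\{\zeta\geq g_2(z)\},\quad Y_3=\{\zeta\leq0\},\quad Y_i=\mathbb{R}^{N+1}\quad(i\geq4).
$$
The set $Y_2$ contains $(0,\rho_0)$, and the others contain the origin.

On block $k$, call agent $1$ \emph{active} and agent $2$ \emph{passive} if $k$ is odd, and conversely if $k$ is even. The following hold at each point $z$ of an edge of block $k$.

(a) If the remaining distance is at least $q_k$, the function $g_i$ of the active agent equals $\ell(z)$. Indeed, $\ell(z)\geq sq_k$. The earlier functions of the block are nonpositive at $z$, and the later ones are at most $sq_k$. The functions of the other blocks $k'\geq1$ of the same parity vanish at $z$. For $k\geq1$, both $\Lambda\rho_0|z|$ and the function of block $0$ are at most $sq_k$ by (\ref{order}).

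(b) If the function $g_i$ of the passive agent is positive at $z$, its maximum is attained by a function whose value and Lipschitz constant are at most $\rho_{k+1}$. This follows from (\ref{order}), because the functions of blocks $k+3,k+5,\dots$ vanish at $z$.

\vskip2mm
Step (ii). \emph{The inputs.} Let $M$ be a large number, fixed in Step (iv). For $\beta\in[0,2]$, put
$$
b_\beta(d)=\max\big\{d,\min\{\beta,Md-1\}\big\}.
$$
Given functions $\beta_i(t)\in[0,2]$, let $F_i(t,\cdot)$ be the field of Lemma \ref{cvx} (iii) for $Y_i$ and $b_{\beta_i(t)}$, and take $y_i=x_i+F_i(t,x_i)$. Then $\gamma_i\geq1$, with equality when $|x_i|_{Y_i}\leq1/M$ or $\beta_i=0$. The fields are locally Lipschitz in $(\beta_i,x_i)$ and have linear growth, so solutions exist globally and depend continuously on their initial states.

We also have $y_i\in Y_i$. This is clear for $i\geq3$. For $i=1,2$, the function $g_i$ is convex and $1$-Lipschitz. Hence $P_{Y_i}(x_i)-x_i$ is a nonnegative multiple of a vector $(-u,1)$ with $|u|\leq1$, and every such vector is a recession direction of $Y_i$.

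Write $\|x\|=(\frac1n\sum_i|x_i|^2)^{1/2}$. The next two steps choose the $\beta_i$ on one period, independently of the initial state in the ball $\|x\|\leq2$.

\vskip2mm
Step (iii). \emph{Return to the origin.} Set all $\beta_i=0$ for a time $4n/(\alpha\rho_0^2)$. The system is then the gradient flow of the convex function $\mathcal{E}$ in (\ref{energy}), formed with the sets $Y_i$. We have $\mathcal{E}(0)\leq\alpha\rho_0^2/2$ and $\frac d{dt}|x|^2\leq2(\mathcal{E}(0)-\mathcal{E}(x))$. So $|x|^2$ decreases at a rate greater than $\alpha\rho_0^2$ until $x$ enters the invariant set $\{\mathcal{E}\leq\alpha\rho_0^2\}$. It does so within the allotted time.

On this set, $|x_i|_{Y_i}\leq2\rho_0$ and $|x_i-x_j|\leq2\rho_0/\sqrt\lambda$. Hence every $x_i$ is within $4\rho_0/\sqrt\lambda$ of $(z,\zeta)=P_{Y_1}(x_1)$. Comparison with $x_3$ gives $\Lambda\rho_0|z|\leq\zeta\leq6\rho_0/\sqrt\lambda$. Since $\rho_0\leq1/\Lambda$, we obtain $|x_i|\leq16/(\Lambda\sqrt\lambda)=1/20$. Thus $\|x\|\leq2$ throughout this phase, and $\|x\|\leq1/20$ at its end.

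\vskip2mm
Step (iv). \emph{Tracking the path.} Take the edges in order. For an edge of block $k$ with data $\ell,s,a$, write $q=q_k$ and $\rho=\rho_{k+1}$, and put $w=\min\{1,\lambda q^2s/\alpha\}$. By (\ref{rho}),
\begin{equation}\label{work}
\rho^2=\lambda q^{2J_k+2}\min\{\rho_k,\rho_k^2/\alpha\}\leq qws.
\end{equation}
As $s\leq\rho$, this also gives $s\leq\rho\leq w$.

Let a reference point $c(t)=(z(t),0)$ move along the edge with speed $\alpha ws/n$ until the remaining distance is $2q$. This takes a time $t_*\leq n/(\alpha ws)$. Meanwhile, set $\beta_i=w\sqrt{1+s^2}$ for the active agent, $\beta_3=2$, and $\beta_i=0$ for the others. We define comparison inputs $\hat F_i$, taking $\hat F_i=F_i(t,c)$ for $i\neq3$.

For the active agent, project $c$ onto the half-space $\{\zeta\geq\ell\}$. The first component of the projection is on the same edge, with the remaining distance divided by $1+s^2\leq2$. By (a), this point belongs to $Y_i$, so it is $P_{Y_i}(c)$. Its distance from $c$ lies in $[sq,s]$. For $M\geq3/(sq)$, we conclude that $\hat F_i=w(-sa,1)$.

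For the passive agent, write $\hat F_i=(u,\zeta')$, where $\zeta'\geq0$. This vector is zero if $g_i(z)\leq0$. Otherwise, (b) gives $|u|^2+\zeta'^2\leq g_i(z)^2\leq\rho^2$ and $\zeta'\geq g_i(z+u)\geq g_i(z)-\rho|u|$. Therefore $|u|^2\leq2g_i(z)(g_i(z)-\zeta')\leq2\rho^2|u|$. In both cases,
$$
|\hat F_i|\leq\rho\leq w,\qquad|u|\leq2\rho^2.
$$

Finally, put $\hat F_3=(0,-w-\zeta')$. If $\zeta$ is the last coordinate of $x_3$, then
$$
\langle x_3-c,F_3(t,x_3)-\hat F_3\rangle=\zeta\big(w+\zeta'-b_2(\zeta_+)\big)\leq6/M,
$$
because this expression is nonpositive unless $0<\zeta<3/M$. For $i\neq3$, the corresponding inner product is nonpositive by Lemma \ref{cvx} (iii). Moreover,
$$
\sum_i|\hat F_i|^2\leq7w^2,\qquad\alpha\sum_i\hat F_i-n\dot c=\alpha(u,0).
$$

Let $e=\|x-(c,\dots,c)\|$ and $\bar x=\frac1n\sum_ix_i$. These relations give
\begin{align*}
\frac n2\frac{de^2}{dt}&\leq-\lambda\sum_i|x_i-\bar x|^2+\alpha\sum_i\langle x_i-\bar x,\hat F_i\rangle+\alpha\langle\bar x-c,(u,0)\rangle+\frac{6\alpha}M\\
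&\leq\frac{7\alpha^2w^2}{4\lambda}+2\alpha\rho^2e+\frac{6\alpha}M\;\leq\;\frac{2\alpha^2w^2}\lambda+2\alpha\rho^2e,
\end{align*}
where $M$ is now fixed large enough for all of the finitely many edges. An inequality $\frac d{dt}e^2\leq K_1+2K_2e$ with constants $K_1,K_2\geq0$ implies $e(t)\leq e(0)+\sqrt{K_1t}+K_2t$. So, by (\ref{work}) and the choice of $w$, the increase of $e$ during the time $t_*$ is at most
$$
2\sqrt{\frac{\alpha w}{\lambda s}}+\frac{2\rho^2}{ws}\leq4q.
$$
We then move the reference point instantly to the end of the edge, which adds at most $2q$ to $e$. Over the whole path,
\begin{equation}\label{track}
e\leq\frac1{20}+6\sum_kJ_kq_k<0.09.
\end{equation}

\vskip2mm
Step (v). \emph{Closing the orbit.} Extend the $\beta_i$ of Steps (iii) and (iv) periodically. Replace them by Lipschitz functions $\tilde\beta_i$ with the same period and values in $[0,2]$. Since $|b_\beta-b_{\tilde\beta}|\leq|\beta-\tilde\beta|$, Lemma \ref{cvx} (iii) shows that this changes any solution by at most $\alpha\sum_i\int|\beta_i-\tilde\beta_i|dt$ over one period. Choose the $\tilde\beta_i$ so that this is less than $0.01$.

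Every solution starting in $\|x\|\leq2$ now stays in $\|x\|\leq3$ for one period. By (\ref{track}), it ends within $0.1$, in the norm $\|\cdot\|$, of the state with all agents at $(R_*\mathbf{e}_N,0)$. Thus the period map sends the ball $\|x\|\leq2$ into itself, and Brouwer's theorem gives a periodic solution. Along it, $|x_i|\leq3\sqrt n$ and $|y_i|\leq2|x_i|+2\leq8\sqrt n$.

At the end of the period, some state $x_i=(z,\zeta)$ has $\langle\mathbf{e}_N,z\rangle\geq0.1$. For one $j\in\{1,2\}$, the set $Y_j$ lies above the graph of the function of block $N$. Hence
$$
\sqrt2\,|x_i|_{Y_j}+|x_i|_{Y_3}\geq\big(\rho_N\langle\mathbf{e}_N,z\rangle-\zeta\big)+\zeta\geq\rho_N/10,
$$
and one of the two distances is at least $\rho_N/25$. \hfill$\square$

\vskip2mm
It remains to choose the levels $\rho_k$.

\vskip2mm
\emph{Proof of Theorem \ref{lower}.} Let $N=m-3$. Whenever Lemma \ref{orbit} applies, Lemma \ref{lift} gives
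\begin{equation}\label{final}
E_m(\alpha,\theta)\geq\frac{\rho_N}{25(32\sqrt n+16)}.
\end{equation}

(i) Put $\alpha_*=\varepsilon_0^4/\Lambda^2$, and note that $\varepsilon_0=\min_k\varepsilon_k$. Suppose first that $\alpha\leq\alpha_*$. Take $\rho_0=\alpha_*^{2^N}\theta$ and $\rho_{k+1}=\varepsilon_k\varphi_\alpha(\rho_k)$. Then $\rho_k\leq\rho_0^{2^{-k}}\leq\alpha_*$, so Lemma \ref{orbit} applies. By (\ref{hom}),
$$
\rho_N\geq\alpha_*^{2^N}\varepsilon_0\cdots\varepsilon_{N-1}\,\varphi_\alpha^{\circ N}(\theta),
$$
and (\ref{final}) gives the assertion.

If $\alpha>\alpha_*$, then $\varphi_\alpha^{\circ N}(\theta)\leq\alpha_*^{-N/2}\theta$, so an error of order $\theta$ suffices. In $\mathbb{R}^{N+1}$, take $Y_1=\{\zeta\geq\theta/4\}$, $Y_3=\{\zeta\leq0\}$, and the whole space for the other sets. Projecting all states onto the segment $\{0\}\times[0,\theta/4]$ does not increase $\mathcal{E}$. So $\mathcal{E}$ has a global minimizer with all states on this segment. It is a constant solution of (\ref{aux}) with $\gamma_i=1$. Every point is at distance at least $\theta/8$ from $Y_1$ or $Y_3$, and Lemma \ref{lift} with $R=1$ gives $E_m(\alpha,\theta)\geq\theta/160$.

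(ii) The number $\hat\varepsilon_i=\varepsilon_{N-i}$ depends only on $i$ and $\lambda$, and its formula defines it for all $i\geq1$. Since $\log(1/\hat\varepsilon_i)$ grows polynomially in $i$,
$$
B=\prod_{i\geq1}\hat\varepsilon_i^{\,2^{1-i}}\in(0,1),\qquad\hat\varepsilon_i^{\,4}\geq(B^2)^{2^i}.
$$
Define $\rho_N=B^3\theta^{2^{-N}}/\Lambda$ and, backwards, $\rho_k=(\rho_{k+1}/\varepsilon_k)^2$. For $1\leq i\leq N$,
$$
\rho_{N-i}\leq(\rho_N/B)^{2^i}=\big(B^2\theta^{2^{-N}}/\Lambda\big)^{2^i}\leq\hat\varepsilon_i^{\,4}/\Lambda^2.
$$
Consequently $\rho_0\leq\theta/\Lambda^2$ and $\rho_{k+1}=\varepsilon_k\sqrt{\rho_k}\geq\rho_k$. For every $\alpha\leq\rho_0$ we have $\varphi_\alpha(\rho_k)=\sqrt{\rho_k}$, so (\ref{rho}) holds. As $B$ and $\Lambda$ depend only on the graph, (\ref{final}) proves (ii). \hfill$\square$

\section{Conclusions}

We studied the steady-state error of the approximate projection protocol of \cite{lhw}, uniformly over intersecting convex sets. On fixed connected undirected graphs with at least three nodes and for $m\geq4$, it is given by $\Theta(m)$ iterations of $s\mapsto s/\sqrt{\max\{\alpha,s\}}$, up to factors independent of the stepsize and the angle. The exponent of $\theta$ that is uniform in the stepsize is therefore exponentially small in the dimension. We have not determined the exact number of iterations between $m-3$ and $6000m$, and the latter constant was not optimized.

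\section*{Appendix}

\textbf{Proof of Lemma \ref{lift}.} Replace $Y_i$ by $Y_i\cap\mathbf{B}(0,R)$. No distance decreases, and $P_{Y_i}(x_i)\in[x_i,y_i]$ is unchanged. Choose $o_i\in Y_i$ with $|o_i|\leq\theta/4$, and let $2\pi/\omega$ be a common period of the $x_i,y_i$.

\vskip2mm
\emph{Flat sets.} The symmetric matrices
$$
\mathcal{M}_1=\mathcal{L}(\mathcal{L}+\alpha I)^{-1},\qquad\mathcal{M}_2=\omega\mathcal{L}\big((\mathcal{L}+\alpha I)^2+\omega^2I\big)^{-1}
$$
have kernel span$\{\mathbf{1}\}$, so they have no zero row. Hence we can choose $\eta\in\mathbb{R}^n$ with $|\eta|\leq\frac\theta8\min\{1,d_0\}$ such that all entries of $\mu=\mathcal{M}_1\eta$ and of $\mathcal{M}_2\eta$ are nonzero. Note that $|\mu|\leq|\eta|$. Define compact convex sets in $\mathbb{R}^d\times\mathbb{R}\times\mathbb{R}$ by
$$
Z_i=\big\{(y+(u-1)o_i,\;u,\;\eta_iu)\;\big|\;y\in Y_i,\;0\leq u\leq2\big\}.
$$
All of them contain the origin. Put $x_i^0=(x_i,1,\eta_i-\mu_i)$ and $y_i^0=(y_i,1,\eta_i)\in Z_i$.

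For a point $\tilde v=(v,1,s)$, let $\Delta=(P_{Y_j}(v)-v,0,\eta_j-s)$, so that $\tilde v+\Delta\in Z_j$. Let $\Delta'$ be $\Delta$ with its middle coordinate replaced by $-\langle\Delta,(o_j,0,\eta_j)\rangle$. For the point $\tilde y\in Z_j$ with parameters $y,u$,
$$
\langle\Delta',\tilde y-\tilde v\rangle=\langle P_{Y_j}(v)-v,y-v\rangle+(\eta_j-s)^2\geq|\Delta|^2.
$$
Since $|\Delta'|\leq|\Delta|\sqrt{1+\theta^2/4}$, it follows that
\begin{equation}\label{dist}
|\tilde v|_{Z_j}\geq|\Delta|\big/\sqrt{1+\theta^2/4}.
\end{equation}
In particular,
\begin{equation}\label{dist2}
|x_i^0|_{Z_j}\geq|x_i|_{Y_j}/\sqrt2,\qquad|x_i^0|_{Z_i}\geq|\mu_i|/\sqrt2>0.
\end{equation}

Now take $j=i$ and $\tilde v=x_i^0$. By (\ref{dist}) and Lemma \ref{cvx} (ii), the angle between $\Delta$ and $P_{Z_i}(x_i^0)-x_i^0$ is at most $\theta/2$. The vector $y_i^0-x_i^0$ is $\Delta$ with its first component multiplied by $\gamma_i$. Its angle with $\Delta$ is zero if $|x_i|_{Y_i}\leq d_0$, and at most $|\mu_i|/d_0\leq\theta/8$ otherwise. Thus
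\begin{equation}\label{angle}
\angle\big(y_i^0-x_i^0,\,P_{Z_i}(x_i^0)-x_i^0\big)\leq5\theta/8.
\end{equation}

\vskip2mm
\emph{Smooth sets.} Let $Z_i'$ be the projection of $Z_i$ onto the first $d+1$ coordinates, and let $\epsilon>0$ be small. Convolve $\frac4\epsilon|\cdot|_{Z_i'+\mathbf{B}(0,\epsilon/2)}$ with a smooth even probability density supported in $\mathbf{B}(0,\epsilon/4)$. The result $\Psi_i$ is smooth, convex and nonnegative. It vanishes within distance $\epsilon/4$ of $Z_i'$. By Jensen's inequality, it is at least $2$ at distance $\epsilon$ or more. Define
$$
X_i=\big\{(v,u,s)\;\big|\;\Psi_i(v,u)+(s-\eta_iu)^2/\epsilon^2\leq1\big\}.
$$
This compact convex set contains $Z_i$, and hence the origin, in its interior. Its boundary is $C^\infty$, because the defining convex function has minimum $0$ and so has no critical point at level $1$. As $\epsilon\to0$, $X_i\to Z_i$ in the Hausdorff metric. In particular, $\xi\leq2R+8$ for small $\epsilon$.

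\vskip2mm
\emph{The trajectory.} Put $\varsigma_i=-\mbox{sign}\,\mu_i$, $u(t)=1+\epsilon^2\cos\omega t$ and $\hat u=u+\dot u/\alpha$. The equation $\dot s=-\mathcal{L}s+\alpha(\hat u\eta+\epsilon\varsigma-s)$ in $\mathbb{R}^n$ has the periodic solution
$$
s(t)=\alpha(\mathcal{L}+\alpha I)^{-1}(\eta+\epsilon\varsigma)+\epsilon^2\,\mbox{Re}\Big[e^{\mathrm{i}\omega t}(\alpha+\mathrm{i}\omega)\big(\mathcal{L}+(\alpha+\mathrm{i}\omega)I\big)^{-1}\eta\Big].
$$
Therefore
$$
\tilde x_i=(x_i,u,s_i),\qquad\tilde y_i=(y_i,\hat u,\eta_i\hat u+\epsilon\varsigma_i)
$$
satisfy the differential equation in (\ref{sys}). They converge uniformly to $x_i^0,y_i^0$ as $\epsilon\to0$. Also $P_{X_j}\to P_{Z_j}$ uniformly on bounded sets. By (\ref{dist2}) and (\ref{angle}), for small $\epsilon$,
$$
\angle\big(\tilde y_i-\tilde x_i,P_{X_i}(\tilde x_i)-\tilde x_i\big)<\theta,\qquad\max_{i,j,t}|\tilde x_i|_{X_j}\geq\frac12\max_{i,j,t}|x_i|_{Y_j}.
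$$

For small $\epsilon$, the linear function $(v,u,s)\mapsto\varsigma_i(s-\eta_iu)$ exceeds $\epsilon$ at $\tilde x_i$. It equals $\epsilon$ at $\tilde y_i$ and is at most $\epsilon$ on $X_i$. Moreover, $\Psi_i$ vanishes near $(y_i,\hat u)$, since $|\hat u-1|<\epsilon/4$. So the ray from $\tilde x_i$ through $\tilde y_i$ first meets $X_i$ at $\tilde y_i$, and then enters its interior. Thus $\tilde y_i\in\mathbf{P}^a_{X_i}(\tilde x_i,\theta)$. Since the trajectory is periodic, the bound on $E_{d+2}(\alpha,\theta)$ follows.

\vskip2mm
\emph{Time-invariant maps.} The coefficient of $\sin\omega t$ in $s_i(t)$ is $-\epsilon^2(\mathcal{M}_2\eta)_i\neq0$. Hence $(\cos\omega t,\sin\omega t)$ is an affine function of $\tilde x_i(t)$. It follows that $\tilde y_i-\tilde x_i=b_i(\tilde x_i)$ for a Lipschitz map $b_i$ on the compact orbit $\Gamma_i$ of $\tilde x_i$. Extend $b_i$ to a Lipschitz map on $\mathbb{R}^{d+2}$.

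For $v\notin X_i$, let $\mathcal{C}(v)$ be the set of nonzero vectors $b$ such that $\angle(b,P_{X_i}(v)-v)<\theta$ and the ray from $v$ in direction $b$ meets the interior of $X_i$. This set is convex, and the condition $b\in\mathcal{C}(v)$ is open in $(v,b)$. We have $b_i(v)\in\mathcal{C}(v)$ on $\Gamma_i$. By smoothness of the boundary, $P_{X_i}(v)-v\in\mathcal{C}(v)$ for all $v\notin X_i$.

Choose a smooth function $\chi$ with values in $[0,1]$, equal to one on $\Gamma_i$ and compactly supported in the open set $\{v\notin X_i\,|\,b_i(v)\in\mathcal{C}(v)\}$. For $v\in X_i$, put $P^a_{X_i}(v)=v$. Otherwise, let $P^a_{X_i}(v)$ be the first point of $X_i$ on the ray from $v$ in direction
$$
\chi(v)b_i(v)+(1-\chi(v))\big(P_{X_i}(v)-v\big)\in\mathcal{C}(v).
$$
Such a ray crosses the boundary transversally, so its first point depends smoothly on its origin and direction. Outside the support of $\chi$, the map equals $P_{X_i}$. Hence $P^a_{X_i}$ is Lipschitz, $P^a_{X_i}(v)\in\mathbf{P}^a_{X_i}(v,\theta)$ for all $v$, and $P^a_{X_i}(\tilde x_i(t))=\tilde y_i(t)$. \hfill$\square$

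\end{document}
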